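# Near Misses Suffice: How Many Failures Does Off-Policy Evaluation Need Under Sparse Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under sparse rewards almost every logged episode fails. Reward-shaping control variates are designed to use these failures for off-policy evaluation (OPE), and we ask how many of them are needed. We introduce *near-miss sampling*, which keeps every success and on average $m$ failures per success, without reference to the evaluation policy. We prove that shaped and doubly robust estimators have exactly unbiased versions on the kept episodes, with variance larger by at most $1/(m+1)$ times that of importance sampling. The same rule raises the efficiency bound of a tabular MDP by at most $4m/(m+1)^2$ times the bound for successes alone. Neither constant depends on the horizon, the state space, the policies or the rarity of success. The first is optimal and the second is optimal within a factor of four, whereas uniformly sampled failures can be worthless. For an evaluation policy fixed in advance, we also determine the worst-case cost of subsampling at long horizons, including its constant.

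## 1. Introduction

Off-policy evaluation estimates the value of one policy from episodes logged under another. It is especially hard when reward arrives only on reaching a goal, because importance sampling then gives every failed episode a contribution of zero. Majumdar, Doshi-Velez & Parbhoo (2026) address this with control variates built from shaping potentials. Their premise is that the states visited by failed episodes carry useful signal, and that such episodes are plentiful.

This raises a quantitative question. Consider a maze in which one logged episode in ten thousand succeeds. The signal in the failures might be spread thinly over the whole log, so that every episode must be stored and reweighted for every candidate policy. Or it might sit in a small subset. Such a subset could also change with the candidate, since a state that is nearly hopeless for the behavior policy may be excellent for another policy. *How many failures per success does OPE need, and can one choice of failures serve all evaluation policies?*

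In this paper we show that one choice serves them all. It consists of the episodes in which the *behavior* policy's chance of success reached $1/(m+1)$ at some point, with a randomized correction for jumps across that level. In the maze, taking $m=99$ discards 99% of the log and costs at most 1% of the importance sampling variance, for every potential and every evaluation policy.

**Contributions.** 1. We define near-miss sampling and prove a finite-sample guarantee for shaped and doubly robust estimators (Theorem 4.4). 2. We prove a corresponding guarantee for the efficiency bound, which accounts for estimators that pool transitions across episodes (Theorem 4.6). 3. We give lower bounds for all sampling rules and show that a negligible pilot sample suffices to learn ours (Theorems 4.9 and 4.10). 4. For a single evaluation policy, we show that the cost of subsampling is horizon-free in trees but grows linearly with the horizon in general MDPs, and we identify the slope (Section 5).

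## 2. Related Work

**Shaping and Efficient OPE.** Potential-based shaping (Ng et al., 1999) was used as a control variate by Parbhoo et al. (2020) and Majumdar et al. (2026). The latter suggest potentials that score progress toward success. We use such a score to select episodes. Doubly robust (DR) estimators and efficiency bounds for a complete log are developed by Jiang & Li (2016), Kallus & Uehara (2020) and Yin & Wang (2020). Chae et al. (2026) optimize which rewards and states to annotate for one evaluation policy, obtaining instance-dependent allocations in the style of Neyman (1934). Our main rule is shared by all evaluation policies and has universal constants.

**Case-Control and Rare-Event Sampling.** The closest results concern one-step problems. Matched studies with $m$ controls per case have efficiency $m/(m+1)$ near the null hypothesis (Ury, 1975). Local case-control sampling has a universal variance factor under a correct logistic model (Fithian & Hastie, 2014). Wang (2020) and Wang et al. (2021) show that, in parametric rare-event regression, even uniform sampling of negatives is efficient once they greatly outnumber the positives. Theorem 4.9 shows that this conclusion fails for OPE. Yin et al. (2026) extend case-control sampling to longitudinal counterfactual risks. They prove consistency and leave efficiency relative to the full cohort uncharacterized. We know of no earlier distribution-free bound of the kind proved here for sequential problems.

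**Martingale Methods.** Splitting a martingale where a conditional probability first crosses a level is the idea of Gundy's (1968) decomposition. Lemma 4.5 uses the special-function method of Burkholder (1984). The conditional probability of a rare event is also the usual ideal score in multilevel splitting (Cérou et al., 2019). Section 5 uses a theorem of Mertens & Zamir (1977). Its lower bound pairs a terminal payoff with a random walk, as De Meyer (1998) does.

## 3. Preliminaries and Notation

**Sparse-Reward MDPs.** We consider a finite MDP with horizon $T$, fixed initial state and unknown transition probabilities $P$. States include their time index. The only reward is $R\in\{0,1\}$, determined by $s_T$. Discounting would only rescale it. We write an episode $\tau$ as a sequence of *nodes*

$$z_0=s_0,\quad z_1=(s_0,a_0),\quad z_2=s_1,\quad\dots,\quad z_{2T}=s_T.$$

Under the behavior policy $\pi_b$ this is a Markov chain with kernel $K$. We retain only nodes and edges that occur with positive probability. The MDP is a *tree* if each node determines the path leading to it. Trees represent arbitrary history-dependent dynamics.

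We write $\mathbb E$ for expectation under $\pi_b$ and $\mathbb E_e$ under the evaluation policy $\pi_e$. Put

$$V=\mathbb E_eR,\qquad p=\mathbb ER,\qquad h(z)=\mathbb E[R\mid z].$$

**Assumption 1 (Known Policies).** Both policies are known, and $\pi_e(a\mid s)>0$ implies $\pi_b(a\mid s)>0$.

**Assumption 2 (Independent Episodes).** The log consists of $N$ independent episodes from $\pi_b$, and $0<p<1$.

**Shaped and DR Estimators.** Let $\rho_t=\pi_e(a_t\mid s_t)/\pi_b(a_t\mid s_t)$, $W_t=\rho_0\cdots\rho_t$ and $W_{-1}=1$. Per-decision importance sampling (Precup et al., 2000) averages $Y=W_{T-1}R$. We consider averages of

$$Z=Y-C,\qquad C=\sum_{t=0}^{T-1}W_{t-1}\,g(s_t,a_t),\qquad \sum_a\pi_b(a\mid s)g(s,a)=0,\tag{1}$$

where $g$ is fixed or fitted on independent data. For a potential with $\Phi(s_T)=0$, the choice $g=(\rho-1)\Phi$ gives the shaped statistic

$$Z=Y+\Phi(s_0)+\sum_tW_t\big(\Phi(s_{t+1})-\Phi(s_t)\big).$$

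The choice $g=\rho\widehat Q-\sum_a\pi_e\widehat Q$ gives DR, and adding the two gives Shaped-DR. Majumdar et al. (2026) also allow one coefficient per time step, after subtracting the means $\mathbb E_e[\Phi(s_{t+1})-\Phi(s_t)]$. These means are themselves unknown off-policy quantities, so we use equal coefficients, for which they cancel.

**Sampling Rules.** A *rule* keeps each episode independently with probability $q(\tau)$. Let $I$ indicate that the episode is kept. We observe the kept episodes and the number $N$. For a mean-zero variable $X$ and any indicator $I$, write

$$X^{[I]}=IX+(1-I)\,\mathbb E[X\mid I=0].$$

This variable has mean zero, and

$$\mathbb E\big[(X^{[I]})^2\big]=\mathbb EX^2-\min_{c\in\mathbb R}\mathbb E\big[(1-I)(X-c)^2\big].\tag{2}$$

**Efficiency Bounds.** Let $\Xi$ be the space of edge functions $\xi(z,z')$ that vanish on action edges and satisfy $\sum_{z'}K(z,z')\xi(z,z')=0$ for every $z$. The perturbation $K(1+\theta\xi)$ of the dynamics has score and value derivative

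$$S_\xi=\sum_k\xi(z_k,z_{k+1}),\qquad \dot V(\xi)=\mathbb E_e[RS_\xi].$$

Its Fisher information under the rule $q$ is $F_q(\xi)=\mathbb E[(S_\xi^{[I]})^2]$, which increases with $q$ by (2). If $\mathbb Eq<1$, it equals $\mathbb E[qS_\xi^2]+(\mathbb E[qS_\xi])^2/(1-\mathbb Eq)$. Cauchy–Schwarz then gives

$$\mathbb E[qS_\xi^2]\le F_q(\xi)\le\frac{\mathbb E[qS_\xi^2]}{1-\mathbb Eq}.\tag{3}$$

The efficiency bound is

$$\mathcal E(q)=\sup_{\xi\in\Xi}\big\{2\dot V(\xi)-F_q(\xi)\big\}=\sup_{\xi\in\Xi}\frac{\dot V(\xi)^2}{F_q(\xi)},\tag{4}$$

with $0/0=0$. Unbiased estimators have variance at least $\mathcal E(q)/N$ by the Cramér–Rao inequality. The same quantity bounds the local asymptotic minimax risk of arbitrary estimators from below (van der Vaart, 1998, Chapter 8).

We write $\mathcal E_{\rm all}=\mathcal E(1)$ for the complete log and $\mathcal E_{\rm succ}=\mathcal E(R)$ for successes alone. Since $Y$ needs only the successes,

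$$\mathcal E_{\rm all}\le\mathcal E_{\rm succ}\le\operatorname{Var}(Y).$$

## 4. Near-Miss Sampling

Fix a real number $m\ge1$ and put $x=1/(m+1)$. We assume $p<x$, since otherwise the budget allows us to keep everything.

### 4.1. The Sampling Rule

Keeping an episode when $h$ reaches $x$ is not quite enough. If $h$ jumps from a small value directly to 0 or 1, that rule keeps no failures. We therefore also keep some episodes in which such a jump was possible but did not occur.

**Definition 4.1 (Near-Miss Sampling).** Set $\kappa(z,z')=1$ if $h(z)\ge x$ or $h(z')\ge x$. Otherwise set

$$\kappa(z,z')=\frac{\sum_yK(z,y)\,(h(y)-x)^+}{\sum_yK(z,y)\,(x-h(y))^+}.$$

Given an episode, draw independent *flags* $J_k\sim\operatorname{Bernoulli}(\kappa(z_k,z_{k+1}))$. Keep the episode if any flag equals 1. We call this rule $q_m$.

The denominator exceeds the numerator by $x-h(z)>0$, so $\kappa$ is a probability. When the next step decides the outcome, the ratio is $mh(z)/(1-h(z))$. This is case-control sampling with $m$ controls per case at $z$.

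For the analysis, we reveal each flag *before* the next node. Define

$$\mathcal H_k=\sigma(z_0,\dots,z_k,J_0,\dots,J_{k-1}),\qquad\mathcal H_{k+1/2}=\mathcal H_k\vee\sigma(J_k),$$

and let $H_u=\mathbb E[R\mid\mathcal H_u]$. By the Markov property, $H_k=h(z_k)$. Let $\nu$ be the first $k$ with $J_k=1$, or $\infty$ if there is none. Put $\mathcal G=\mathcal H_{(\nu+1/2)\wedge2T}$. Finally, for an edge function $g$, let

$$\bar g(z)=\frac{\sum_yK(z,y)\kappa(z,y)g(z,y)}{\sum_yK(z,y)\kappa(z,y)}$$

be its mean given a flag at $z$, with $0/0=0$.

**Lemma 4.2 (No Overshoot).**

*(i) Suppose $h(z_k)<x$. If $J_k=1$, then $H_{k+1/2}=x$. If $J_k=0$, then $H_{k+1/2}<x$ and $H_{k+1}<x$.*

*(ii) $\mathbb E[R\mid\mathcal G]=xI$. In particular, every success is kept and $\mathbb Eq_m=(m+1)p$.*

*Proof.* At a node with $h(z)<x$, the definition gives $\sum_yK(z,y)\kappa(z,y)(h(y)-x)=0$. Also, $J_k=0$ forces $h(z_{k+1})<x$. This proves (i).

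Since $h(z_0)=p<x$, induction gives $h(z_k)<x$ for all $k\le\nu\wedge2T$. A kept episode therefore has $H_{\nu+1/2}=x$. A dropped episode has $R=h(z_{2T})<x$, and hence $R=0$. Taking expectations gives $p=x\,\mathbb EI$. $\square$

### 4.2. Shaped Estimators on Near Misses

We switch the control variate on at the first flag.

**Definition 4.3 (Near-Miss Estimator).** For $Z$ as in (1), let

$$Z^\circ=Y-\sum_{t:\,2t>\nu}W_{t-1}g(s_t,a_t)-\sum_{t:\,2t=\nu}W_{t-1}\big(g(s_t,a_t)-\bar g(s_t)\big).$$

This is zero on dropped episodes. The estimator is its sum over kept episodes, divided by $N$.

**Theorem 4.4 (Unbiasedness and Variance).** *For every evaluation policy and every statistic $Z$ of the form (1), $\mathbb EZ^\circ=V$ and*

$$\operatorname{Var}(Z^\circ)\le\operatorname{Var}(Z)+\frac{\operatorname{Var}(Y)}{m+1}.$$

*Unbiasedness holds for any flag probabilities that keep all successes.*

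*Proof.* The $t$-th term of $C$ has mean zero given $\mathcal H_{2t}$. Given also $J_{2t}=1$, its mean is $W_{t-1}\bar g(s_t)$. Hence $Z^\circ=Y-C+\mathbb E[C\mid\mathcal G]$, which has mean $V$ whatever $\kappa$ is. The law of total variance gives

$$\operatorname{Var}(Z^\circ)=\mathbb E\operatorname{Var}(Z\mid\mathcal G)+\operatorname{Var}(\mathbb E[Y\mid\mathcal G]).$$

The first term is at most $\operatorname{Var}(Z)$. Since $Y=RY$, Cauchy–Schwarz and Lemma 4.2 give

$$\mathbb E[Y\mid\mathcal G]^2\le\mathbb E[R\mid\mathcal G]\,\mathbb E[Y^2\mid\mathcal G]\le x\,\mathbb E[Y^2\mid\mathcal G].$$

The second term is therefore at most $x\,\mathbb EY^2-V^2\le x\operatorname{Var}(Y)$. $\square$

Computing $\bar g$ requires only $\pi_b$ and $\kappa$. Errors in a learned $\kappa$ can thus change the variance and the number of episodes kept, but cannot cause bias.

### 4.3. Theoretical Guarantees for Efficient Estimators

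When paths merge, an efficient estimator combines transitions from different episodes, and its variance can be exponentially smaller than $\operatorname{Var}(Y)$. Even an episode that never came close to success may then supply a useful transition.

The preceding proof does not extend to this setting. The same node can be visited before a flag in one episode and after a flag in another, so a score cannot be split at time $\nu$ within the Markov model. We instead split it separately at each node. This requires control of episodes that cross the level $x$ arbitrarily often.

Call the half-step from $k+\frac12$ to $k+1$ *upper* if $J_k=1$. Whether a half-step is upper is known when it begins.

**Lemma 4.5 (A Martingale Inequality).** *Let $D$ be a function of the episode and its flags. Suppose that $D_u=\mathbb E[D\mid\mathcal H_u]$ does not change during upper half-steps. Then*

$$\mathbb E[(1-R)D^2]\ge(1-2x)^2\,\mathbb ED^2.$$

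*Proof.* The case $x=\frac12$ is trivial, so let $a=x(1-2x)>0$. Define $f(y)=1/(a+y)$ on $[0,x]$ and continue it along its tangent on $[x,1]$. Then $f$ is convex. Using $a+x=2x(1-x)$,

$$f(0)=\frac1{x(1-2x)},\qquad f(1)=-\frac{1-2x}{4x^2(1-x)}.$$

We claim that $D_u^2f(H_u)$ is a submartingale. There are three kinds of half-step.

- In an upper half-step, $D_u$ is constant and Jensen's inequality applies to $f$.
- From $k$ to $k+\frac12$ with $h(z_k)\ge x$, the flag is certain and nothing changes.
- In every other half-step, $H_u\le x$ at both ends by Lemma 4.2(i). Jensen's inequality applies because $(d,y)\mapsto d^2/(a+y)$ is jointly convex on $\mathbb R\times[0,x]$.

The initial value $D_0^2f(p)$ is nonnegative, so $\mathbb E[D^2f(R)]\ge0$. This rearranges to

$$(1-2x)^2\,\mathbb E[RD^2]\le4x(1-x)\,\mathbb E[(1-R)D^2].$$

Add $(1-2x)^2\,\mathbb E[(1-R)D^2]$ to both sides and use $4x(1-x)+(1-2x)^2=1$. $\square$

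**Theorem 4.6 (Near Misses Suffice).** *In every MDP of Section 3, simultaneously for all evaluation policies,*

$$\boxed{\;\mathcal E(q_m)\le\mathcal E_{\rm all}+\frac{4m}{(m+1)^2}\,\mathcal E_{\rm succ}.\;}$$

*In a tree, the coefficient can be replaced by $1/(m+1)$.*

*Proof.* Let $c_m=4x(1-x)=4m/(m+1)^2$. We show that every $\xi\in\Xi$ is a sum $\xi_1+\xi_2$ of elements of $\Xi$ with

$$F_{q_m}(\xi)\ge F_1(\xi_1)+F_R(\xi_2)/c_m.\tag{5}$$

This suffices, because (4) then gives

$$2\dot V(\xi)-F_{q_m}(\xi)\le\big[2\dot V(\xi_1)-F_1(\xi_1)\big]+c_m\big[2\dot V(\xi_2/c_m)-F_R(\xi_2/c_m)\big]\le\mathcal E_{\rm all}+c_m\mathcal E_{\rm succ}.$$

*Step 1: split the score.* Put

$$A=\sum_kJ_k\big(\xi(z_k,z_{k+1})-\bar\xi(z_k)\big),\qquad B=S_\xi-A.$$

The variable $A$ collects the increments of $\mathbb E[S_\xi\mid\mathcal H_u]$ over upper half-steps, and $B$ collects the rest. Thus $\mathbb EA=\mathbb EB=\mathbb E[AB]=0$.

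Define $\xi_1=\kappa(\xi-\bar\xi)$ and $\xi_2=\xi-\xi_1$. Both lie in $\Xi$, and

$$S_{\xi_1}=\mathbb E[A\mid\tau],\qquad S_{\xi_2}^{[R]}=\mathbb E[B^{[R]}\mid\tau].$$

Jensen's inequality gives

$$F_1(\xi_1)\le\mathbb EA^2,\qquad F_R(\xi_2)\le\mathbb E[(B^{[R]})^2].\tag{6}$$

*Step 2: compute the kept information.* Since $A=0$ on dropped episodes, $S_\xi^{[I]}=A+B^{[I]}$ and $\mathbb E[AB^{[I]}]=\mathbb E[AB]=0$. Hence

$$F_{q_m}(\xi)=\mathbb EA^2+\mathbb E[(B^{[I]})^2].\tag{7}$$

*Step 3: compare with successes.* When an upper half-step begins, $I=1$ is already known. The martingales of $B^{[I]}$ and $B$ therefore agree at both ends of it, and neither changes. Lemma 4.5 applies to $B^{[I]}-c$ for every constant $c$, giving

$$\mathbb E[(1-R)(B^{[I]}-c)^2]\ge(1-c_m)\,\mathbb E[(B^{[I]}-c)^2]\ge(1-c_m)\,\mathbb E[(B^{[I]})^2].\tag{8}$$

The variables $B^{[I]}$ and $B$ agree on successes and have mean zero, so $(B^{[I]})^{[R]}=B^{[R]}$. By (2) and (8),

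$$\mathbb E[(B^{[R]})^2]\le c_m\,\mathbb E[(B^{[I]})^2].$$

Together with (6) and (7), this proves (5).

*Trees.* Take instead $B=\mathbb E[S_\xi\mid\mathcal G]$ and $A=S_\xi-B$. In a tree, $\Pr(\nu\ge k\mid\tau)=\prod_{j<k}(1-\kappa(z_j,z_{j+1}))$ is a function $\beta(z_k)$ of the current node. Hence $\mathbb E[A\mid\tau]=S_{\xi_1}$ for

$$\xi_1=(1-\beta)\xi+\beta\kappa(\xi-\bar\xi)\in\Xi.$$

Equations (6) and (7) hold as before. Now $B^{[I]}$ is $\mathcal G$-measurable and $\mathbb E[R\mid\mathcal G]\le x$, so (8) holds with $c_m=x$. $\square$

In particular, if all the failures together improve the efficiency bound by a factor $\Lambda$, then $4\Lambda/\varepsilon$ failures per success bring it within a factor $1+\varepsilon$ of the optimum. The cost can also be bounded without cumulative importance weights.

**Corollary 4.7 (Cost in Terms of Episodes Kept).** *Let $V>0$. Let $\chi_t^2$ be the $\chi^2$-divergence of the law of $(s_t,a_t,s_{t+1})$ given success under $\pi_e$ from the corresponding law under $\pi_b$. If $M=(m+1)pN$ is the expected number of kept episodes, then*

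$$\frac{\mathcal E(q_m)-\mathcal E_{\rm all}}{NV^2}\le\frac{4\,(1+\sum_t\chi_t^2)}{M}.$$

*Proof.* Conditioned on success, the behavior chain is still Markov. Given $\xi$, let $\phi(s)$ be the expected sum of $\xi$ from $s$ onward in this conditioned chain. On successes,

$$S_\xi=\phi(s_0)+\sum_td_t,\qquad d_t=\xi((s_t,a_t),s_{t+1})+\phi(s_{t+1})-\phi(s_t).$$

The $d_t$ are martingale differences in the conditioned chain, and each depends on one transition. Thus $\mathbb E_e[d_t\mid R=1]^2\le\chi_t^2\,\mathbb E[d_t^2\mid R=1]$. Cauchy–Schwarz and orthogonality give

$$\dot V(\xi)^2=V^2\,\mathbb E_e[S_\xi\mid R=1]^2\le V^2\Big(1+\sum_t\chi_t^2\Big)\mathbb E[S_\xi^2\mid R=1].$$

By (3) and (4), $\mathcal E_{\rm succ}\le V^2(1+\sum_t\chi_t^2)/p$. Apply Theorem 4.6. $\square$

*Remark 4.8 (The model structure matters).* Theorem 4.6 has no analogue for arbitrary statistical models, because $\xi_1$ must remain a valid perturbation. Suppose that success is decided first, that successes then toss a fair coin $1/p$ times, and that failures toss the *same* coin once. For the coin's bias, $F_1=2-p$ and $F_R=1$, while (3) gives $F_q\le(1+\mathbb Eq)/(1-\mathbb Eq)$. As $p\to0$, the failures halve the variance, yet no fixed number of them per success recovers any of that gain.

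### 4.4. Optimality and Relation to Uniform Sampling

**Theorem 4.9 (Lower Bounds).** *Fix $m\ge1$. There is a family of tree MDPs with $T=2$ in which $\mathcal E_{\rm succ}=\operatorname{Var}(Y)$, a shaped estimator attains $\mathcal E_{\rm all}$, and $\mathcal E_{\rm all}/\mathcal E_{\rm succ}\to0$. In this family:*

*(i) Every rule with $\mathbb Eq\le(m+1)p$ has $\mathcal E(q)\ge\mathcal E_{\rm all}+\big(\frac1{m+1}-o(1)\big)\mathcal E_{\rm succ}$, uniformly in $q$.*

*(ii) Keeping all successes and sampling failures uniformly with the same budget gives $\mathcal E(q)=(1-o(1))\,\mathcal E_{\rm succ}$.*

*Proof.* The first action either enters a game or declines it. After entering, a fair coin leads to a live or a dead state. At the live state, the action *claim* gives success. Every other path fails. The behavior policy enters and claims with probability $\varepsilon$ each. The evaluation policy always does both. Thus $p=\varepsilon^2/2$, $V=\frac12$ and $Y=R/(2p)$.

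The space $\Xi$ is one-dimensional. Its score $S$ is $+1$ or $-1$ according to the coin, and is $0$ if the game is declined. We have $\dot V=\frac12$, $F_1=\varepsilon$ and $F_R=p/(1-p)$. Therefore

$$\mathcal E_{\rm all}=\frac1{4\varepsilon},\qquad\mathcal E_{\rm succ}=\frac{1-p}{4p}=\operatorname{Var}(Y).$$

Take $\Phi(s_0)=\frac12$, $\Phi(\text{live})=1$ and $\Phi=0$ elsewhere. Then $Z=\frac12+S/(2\varepsilon)$, which has variance $\mathcal E_{\rm all}$.

Put $b=(m+1)p$. Since $|S|\le1$, (3) gives $\mathcal E(q)\ge(1-b)/(4b)$ whenever $\mathbb Eq\le b$. The uniform rule keeps each failure with probability $mp/(1-p)$, so $\mathbb E[qS^2]\le p(1+m\varepsilon/(1-p))$, and (3) gives $\mathcal E(q)\ge(1-o(1))/(4p)$. Letting $\varepsilon\to0$ proves both claims. $\square$

**Takeaway.** Failures can improve OPE by an unbounded factor, and shaping can realize that improvement. For every $m$, the constants in Theorem 4.4 and in the tree case of Theorem 4.6 cannot be lowered by changing the rule or the estimator.

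### 4.5. Learning the Rule

The rule depends on $P$, but a vanishing fraction of the log suffices to learn it.

**Theorem 4.10 (Attainability with Unknown Dynamics).** *Fix an MDP in which $x$ is not a value of $h$, and let $0<\varepsilon<1-(m+1)p$. There is a procedure, using neither $P$ nor $\pi_e$, that asymptotically keeps at most a fraction $(m+1)p+\varepsilon$ of the log. For every $\pi_e$, its output yields an estimator such that $\sqrt N(\widehat V-V)$ is asymptotically centered normal with variance at most $\mathcal E(q_m)$.*

*Proof.* Estimate $P$ by the empirical frequencies $\widehat P$ in the first $\lceil N^{2/3}\rceil$ episodes. Sample the remaining episodes with $\widehat q=\max(\widehat q_m,\varepsilon)$, where $\widehat q_m$ is the near-miss rule for $\widehat P$.

With probability tending to one, $\widehat P$ has the correct support. On this event $P=\widehat P(1+\zeta)$, where $\zeta$ is a valid perturbation at $\widehat P$ and $\|\zeta\|=O_p(N^{-1/3})$. Since $x$ is not a value of $h$, the function $\kappa$ is continuous at $P$. Thus $\widehat q\to q=\max(q_m,\varepsilon)$ in probability, which proves the budget claim.

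Given $\pi_e$, let $\widehat\xi$ maximize the first expression in (4) at $(\widehat P,\widehat q)$. Let $\widehat\psi=S_{\widehat\xi}^{[I]}$, also computed there. We have $F_q\ge\varepsilon F_1$, and $F_1$ is positive definite on the finite-dimensional space $\Xi$. So $\widehat\psi$ converges, on the finite set of possible observations, to a mean-zero function of variance $\mathcal E(q)\le\mathcal E(q_m)$.

Define $\widehat V$ as $V(\widehat P)$ plus the average of $\widehat\psi$ over the remaining observations. Given the pilot, its bias is

$$V(\widehat P)+\mathbb E_{\widehat P(1+\zeta)}\widehat\psi-V(\widehat P(1+\zeta)).$$

This is a polynomial in $\zeta$ with coefficients bounded in probability. Its constant term is zero. Its linear term is $\mathbb E_{\widehat P}[\widehat\psi S_\zeta]-\dot V(\zeta)$, which vanishes by the first-order condition for $\widehat\xi$. The bias is therefore $O_p(N^{-2/3})$. The central limit theorem for bounded triangular arrays, applied conditionally on the pilot, completes the proof. $\square$

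## 5. Sampling for a Single Evaluation Policy

If $\pi_e$ is known in advance, the rule may depend on it and may also drop successes. We now seek bounds that involve no overlap between the policies at all. Let $0<V<1$, and let $b\in(0,1)$ be the permitted value of $\mathbb Eq$.

Put $v(z)=\mathbb E_e[R\mid z]$ and $\Delta_t=v(s_{t+1})-v(s_t,a_t)$. Let $w(s,a)$ be the ratio of the probabilities of visiting $(s,a)$ under $\pi_e$ and $\pi_b$. The usual efficient influence function is

$$\psi=\sum_tw(s_t,a_t)\Delta_t.$$

It is itself a score $S_\xi$, and orthogonality of martingale differences gives

$$\dot V(\xi)=\mathbb E[\psi S_\xi],\qquad\mathcal E_{\rm all}=\mathbb E\psi^2=\sum_t\mathbb E_e[w(s_t,a_t)\Delta_t^2].\tag{9}$$

**Proposition 5.1 (Trees).** *In a tree, some rule with $\mathbb Eq=b$ satisfies $\mathcal E(q)\le\mathcal E_{\rm all}+V^2/b$.*

*Proof.* Let $Z$ be DR with $\widehat Q=v$. In a tree $w(s_t,a_t)=W_t$, so $Z=V+\psi$.

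Put $\mu=V/b$. Draw flags as in Definition 4.1, replacing $h(z)$ by $\mathbb E[Y\mid z]$ and $x$ by $\mu$. The proof of Lemma 4.2 shows that $\mathbb E[Y\mid\mathcal G]=\mu$ on flagged episodes and $Y<\mu$ on the others. Keep all flagged episodes, and keep each unflagged episode with probability $Y/\mu$. On unflagged episodes, include this last coin in $\mathcal G$.

Report $Z^\circ$ on flagged episodes and $\mu I$ on the others. This statistic remains unbiased when $P$ changes with the rule and coefficients held fixed. Its conditional mean given $\mathcal G$ is $\mu I$, so $\mathbb EI=b$. Its conditional variance equals that of $Z$. Its variance is therefore at most $\mathcal E_{\rm all}+\mu^2b$, and the Cramér–Rao inequality gives the claim. $\square$

This horizon-free bound fails once paths merge. Define

$$\Gamma_T(V)=\sup\ b\cdot\inf_{q:\,\mathbb Eq\le b}\big(\mathcal E(q)-\mathcal E_{\rm all}\big),$$

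where the supremum is over budgets $b$, MDPs of horizon $T$ and policy pairs with $\mathbb E_eR=V$. Thus $\Gamma_T(V)/M$ is the worst-case increase in asymptotic variance from keeping $M=bN$ optimally sampled episodes.

We use the following result of Mertens & Zamir (1977). Over all $[0,1]$-valued martingales $X_0,\dots,X_n$ with mean $V$, the supremum of $n^{-1/2}\sum_k\mathbb E|X_{k+1}-X_k|$ converges to $\varphi_V$, the standard normal density at its $V$-quantile.

**Theorem 5.2 (Worst-Case Cost in MDPs).** *For every $T$, $\Gamma_T(V)\le2TV^2\log(1/V)$. Moreover,*

$$\lim_{T\to\infty}\frac{\Gamma_T(V)}{T}=\varphi_V^2.$$

*Proof. Upper bounds.* If $\psi=0$ there is nothing to prove. Otherwise use the Neyman allocation $q=\min(1,b|\psi|/\mathbb E|\psi|)$. By (3), (4), (9) and the inequality $2\psi S-qS^2\le\psi^2/q$,

$$\mathcal E(q)\le\mathbb E[\psi^2/q]\le\mathcal E_{\rm all}+(\mathbb E|\psi|)^2/b.$$

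Also, $\mathbb E|\psi|\le\ell:=\sum_t\mathbb E_e|\Delta_t|$. It remains to bound $\ell$.

Condition the evaluation chain on success, and write $\widetilde{\mathbb E}$ for the resulting expectation. Its transitions are $\widetilde P(s'\mid s,a)=P(s'\mid s,a)v(s')/v(s,a)$. Hence

$$\ell=V\sum_t\widetilde{\mathbb E}\,\big\|\widetilde P(\cdot\mid s_t,a_t)-P(\cdot\mid s_t,a_t)\big\|_1.$$

The relative entropy of the conditioned episode law with respect to the unconditioned one is $\log(1/V)$. Pinsker's inequality, Cauchy–Schwarz and the chain rule give $\ell^2\le2TV^2\log(1/V)$.

Next, under $\pi_e$ the sequence $V,v(s_0,a_0),\dots,v(s_{T-1},a_{T-1}),R$ is a $[0,1]$-valued martingale with $T+1$ steps. Given the history up to $s_{t+1}$, its increment from $v(s_t,a_t)$ has mean $\Delta_t$. By Jensen's inequality its expected total variation is at least $\ell$. The Mertens–Zamir theorem gives $\limsup\Gamma_T(V)/T\le\varphi_V^2$.

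*Lower bound.* Let $n=T-1$. For $n$ steps the state records a position in $\mathbb Z$, starting at 0. The actions *up* and *down* move it deterministically by one. The action *flip* moves it by a fair $\pm1$ coin. The evaluation policy always flips. The behavior policy flips with probability $\eta$ and otherwise chooses up or down uniformly. The position is a simple random walk under both policies, so $w=1/\eta$ on flips.

At the last step, the action *claim* succeeds and *decline* fails. The behavior policy claims with any fixed probability in $(0,1)$. The evaluation policy claims on the top $V$-fraction of final positions, randomizing at the boundary. Its value is $V$. Since $\sum_t\mathbb E_e\Delta_t^2\le1$, (9) gives $\mathcal E_{\rm all}\le1/\eta$.

Let $\xi$ equal the coin's outcome on every flip. If $Q_n$ is the quantile function of the $n$-step walk, then

$$\dot V(\xi)=\ell_n:=\int_{1-V}^1Q_n(u)\,du.$$

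We always have $|S_\xi|\le n$. We have $|S_\xi|\le1$ unless the episode contains at least two flips, which has probability at most $n^2\eta^2$. Every rule with $\mathbb Eq\le b$ therefore satisfies $\mathbb E[qS_\xi^2]\le b+n^4\eta^2$. Taking $b=\eta^{3/2}$ in (3) and (4) gives

$$b\big(\mathcal E(q)-\mathcal E_{\rm all}\big)\ge\frac{(1-b)\,\ell_n^2}{1+n^4\sqrt\eta}-\sqrt\eta.$$

Letting $\eta\to0$ shows that $\Gamma_T(V)\ge\ell_n^2$. By the central limit theorem, $Q_n/\sqrt n$ converges pointwise to the normal quantile function. It is also bounded in $L^2(0,1)$. Hence $\ell_n/\sqrt n\to\varphi_V$. $\square$

**Takeaway.** In the lower-bound example the evaluation policy experiences about $T$ random transitions, while a typical informative episode contains one. An efficient estimator assembles its answer from different episodes at different times, and a subsample must cover all of those times.

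## 6. Conclusions and Future Work

The information that failures add to sparse-reward OPE is concentrated in near misses. Keeping $m$ of them per success recovers the benefit of the whole log up to $O(1/m)$ times the success-only variance, and the same episodes serve every evaluation policy.

The best constant in Theorem 4.6 for general MDPs remains open between $1/(m+1)$ and $4m/(m+1)^2$. That theorem treats transitions at different times as separate parameters, and Remark 4.8 shows that tying parameters can break it. Theorem 4.4 holds at every sample size, whereas Theorem 4.10 is asymptotic for a fixed MDP. Our lower bounds concern rules that sample episodes independently. Finite-sample guarantees for learning near misses in large state spaces, and extensions to an unknown behavior policy, are natural next steps.
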